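# On the Size of the Set of Unstable Labels in Squared-Loss Training Problems for Neural Networks and Tame Conic Approximation Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christof (2021) proved that an expressive conic approximation scheme which cannot fit all label vectors has a discontinuous best approximation map. His proof yields one ray of unstable labels in a label space of dimension $N$. For schemes definable in an o-minimal structure, we give a lower bound for the dimension of the unstable set and a sharp criterion for this dimension to be $N-1$, the largest possible value. For a network with $m$ parameters and $w$ neurons in its last hidden layer, the criterion holds once $N\ge m+\frac12(m/w)^2$. This is true for every depth, all standard continuous activations, and all pairwise distinct inputs, and the quadratic term is optimal up to a factor of two. For scalar outputs, a single unrealizable label suffices for almost every weighting of the samples. In both situations, continuous schemes have spurious valleys for an open cone of labels, which decides an alternative left open in Christof's work.

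## 1 Introduction

This paper asks how many label vectors are unstable in a training problem
$$
\min_{\alpha\in D}\ \|\Psi(\alpha)-y\|^2,\qquad \Psi(\alpha):=\big(\psi(\alpha,x_k)\big)_{k=1}^n\in Y:=(\mathbb R^{d_y})^n. \tag{1}
$$
Here, $\psi$ is an approximation scheme with parameter set $D\subset\mathbb R^m$, the inputs $x_1,\dots,x_n$ are fixed, and $Y$ carries the Euclidean norm. We write
$$
N:=\dim Y,\qquad S:=\operatorname{cl}\Psi(D),\qquad P(y):=\operatorname*{arg\,min}_{z\in S}\|z-y\|,\qquad M:=\{y\in Y:|P(y)|>1\}.
$$
The best approximation map $P$ jumps at the points of $M$ and is continuous elsewhere. Christof (2021) introduced two conditions:

- **I) (Conicity)** The set $\Psi(D)$ is invariant under multiplication by positive numbers.
- **II) (Improved Expressiveness)** It holds $\operatorname{dist}(y,S)<\|y\|$ for all $y\neq0$.

His main instability result, Theorem 15, states that I), II), and $S\ne Y$ force $M$ to be uncountable. For every $C>0$, it also gives uncountably many labels at which $P$ jumps by at least $C$. The labels constructed in the proof are multiples of a single vector.

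This leaves open whether the instability is robust. Almost every line segment of labels avoids a set of dimension at most $N-2$. A hypersurface, in contrast, is crossed by an open set of segments. We show that neural networks produce a hypersurface already under moderate underparameterization.

Section 2 summarizes the results and relates them to earlier work. Section 3 contains preliminaries and Section 4 guiding examples. The abstract theorems are proved in Section 5 and applied to networks in Section 6. Section 7 describes what remains open.

## 2 Overview of the Main Theorems and Relation to Earlier Work

### 2.1 Background

Kainen, Kůrková, and Vogt (1999) showed that best approximation by shallow networks is discontinuous in function space. Christof (2021) treated finite samples and arbitrary depth, and Christof and Kowalczyk (2024) obtained ill-posedness for deep networks in a class of Banach spaces. These results concern the existence of unstable labels.

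Christof (2021, Theorem 17 and Corollary 44) also proved an alternative for continuous schemes. Either some labels have infinitely many best approximations, or an open cone of labels has spurious valleys. To conclude that valleys exist, his theorem needs a label with finitely many, but at least two, best approximations. He points out that this hypothesis is hard to verify.

### 2.2 Main Theorems on General Approximation Schemes

We assume I), II), and that $S$ is definable in an o-minimal structure. This tameness condition holds for the splines and for networks with all the activations listed by Christof. Put $\rho:=\dim S$ and, for integers $q,c\ge1$,
$$
\kappa(q,c):=\left\lfloor\min\left\{\frac{q-1}{2},\ \frac{q^2-1}{2c+q+1}\right\}\right\rfloor. \tag{2}
$$
This number is nondecreasing in $q$ and nonincreasing in $c$. It vanishes exactly when $c\ge q(q-1)/2$.

- **(Dimension of the Unstable Set)** Suppose that $\rho<N$ and that the tangent cones of $S$ satisfy II) along a subset of dimension $\rho-q$. The choice $q=\rho$ is always admissible. Then $\dim M\ge N-1-\kappa(q,N-\rho)$. Both terms in (2) are attained. (See Theorem 9.)
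- **(Generic Sample Weights)** If $d_y=1$ and $S\ne Y$, then $\dim M=N-1$ for almost every weighting of the samples. (See Theorem 11.)
- **(Large Jumps and Spurious Valleys)** The same bounds hold for the labels with jumps of size at least $C$. If $\dim M=N-1$, then almost every point of $M$ has exactly two best approximations, and a continuous scheme has spurious valleys. (See Lemma 1.)

### 2.3 Main Consequences for Neural Networks

Consider a fully connected network with $m$ parameters, $L$ hidden layers, last hidden width $w$, continuous definable nonpolynomial activations, and pairwise distinct inputs. Theorem 13 and Corollary 14 give the following.

- **(Arbitrary Widths)** If $N\ge m+\frac12(m/w)^2$, then $\dim M=N-1$.
- **(One Hidden Layer)** With input dimension $d_x$ and scalar output, $n\ge m+\frac12(d_x+1)(d_x+2)$ suffices. The surplus of samples over parameters does not depend on the width.
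- **(Deep Networks)** If no layer is wider than $w$, then $N\ge(L+2)m$ suffices. Already $N>m$ gives $\dim M\ge N-\frac12(L+1)(w+1)$.

### 2.4 Contribution and Comparison with Known Results

In geometry, $M$ is called the medial axis of $S$. The upper bound $\dim M\le N-1$ goes back to Erdős (1946). Białożyt (2020) describes the dimension of a definable medial axis through the dimensions of the sets $P(y)$, and our dimension counts are of the same kind. For a network, however, the dimensions of these sets are not known in advance. Our task is to bound them.

Several ingredients come from earlier work:

- The behavior of medial axes under blow-up (Lemma 7) is due to Białożyt, Denkowska, and Denkowski (2016) and Birbrair and Denkowski (2017).
- Bounding a codimension through the second fundamental form is Kuiper's method for tight immersions (Kuiper, 1970). See Banchoff (1970) and Carter and West (1972) for distance functions.
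- Ribot, Alexandr, and Seigal (2026) show that an inactive neuron yields a trivial normal cone if the features are rich enough. We use this mechanism in Section 6.
- It is known that changing the weights can create local minima in low-rank approximation (Srebro and Jaakkola, 2003).

Kuiper's method, applied directly to $S$, requires $N$ to be of order $m^2$. The main new step is to apply it transversally to a subnetwork, after proving that a suitable subnetwork has codimension at most $m/w$ in $S$ for arbitrary inputs. For fixed depth and equal widths, this makes the required sample size linear in $m$. To our knowledge, the bound involving (2) and Theorem 11 are also new.

## 3 Notation, Preliminaries, and Basic Concepts

For a nonempty closed set $E\subset Y$, we denote its metric projection by $P_E$ and its medial axis by $M(E)$. The triangle inequality gives
$$
z\in P_E(y),\quad 0\le t<1\qquad\Longrightarrow\qquad P_E\big(z+t(y-z)\big)=\{z\}. \tag{3}
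$$
A closed cone $E$ satisfies II) if and only if every $v\neq0$ has a positive inner product with some element of $E$. We call such cones *expressive*. This property does not depend on the inner product.

*Definable* refers to a fixed o-minimal structure over the real field. One may take $\mathbb R_{\mathrm{an},\exp}$, which contains all semialgebraic functions, $\exp$, $\log$, and $\arctan$. It therefore contains the sigmoid, tanh, ReLU, soft-plus, SiLU, ELU, and the other activations listed by Christof. We use the following standard facts (van den Dries, 1998; van den Dries and Miller, 1996).

- **(F1)** Sets described by first-order formulas in definable sets are definable. A definable set is a finite disjoint union of definable $C^2$-submanifolds, called cells. These can be chosen so that a given definable map is $C^2$ on each of them. The dimension of the set is the largest cell dimension and equals its Hausdorff dimension. For $E\ne\emptyset$, we have $\dim(\operatorname{cl}E\setminus E)<\dim E$.
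- **(F2)** The fiber dimension of a definable map $f$ on $E$ is a definable function. If all fibers have dimension at most $k$, then $\dim E\le\dim f(E)+k$. If all nonempty fibers have dimension at least $k$, the reverse inequality holds. If $E$ is open and $f$ is $C^1$, then $\dim f(E)$ is the maximal rank of $f'$.
- **(F3)** A definable function of one variable is continuous and either constant or strictly monotone on each interval of a suitable finite partition.

Let $E$ be definable and $z\in\operatorname{cl}E$. By (F3), the $1$-Lipschitz functions $\operatorname{dist}(\cdot,(E-z)/t)$ converge pointwise as $t\downarrow0$, and hence locally uniformly. The limit is the distance function of a closed definable cone $\mathcal C_z(E)$, the *tangent cone*. The set $\{0\}\times\mathcal C_z(E)$ lies in $\operatorname{cl}G\setminus G$ for $G=\{(t,(x-z)/t):t>0,\ x\in E\}$. Thus,
$$
\dim\mathcal C_z(E)\le\dim E. \tag{4}
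$$

Following Venturi, Bandeira, and Bruna (2019), we say that (1) has a *spurious valley* if, on some path component of a sublevel set, the infimum of the loss exceeds the global infimum. Theorem 17 of Christof (2021) gives the following implication.

> **(V)** Suppose that I) and II) hold, that $\Psi$ is continuous, and that $1<|P(y)|<\infty$ for some $y$. Then (1) has spurious valleys for all labels in a nonempty open cone.

Our first lemma reduces all questions to the number $\dim M$.

**Lemma 1 (Jumps and Valleys).** *Let I) and II) hold and let $S$ be definable.*

1. *For every $C>0$, the set $M_C:=\{y:\operatorname{diam}P(y)\ge C\}$ satisfies $\dim M_C=\dim M\le N-1$. Each $y\in M_C$ is the limit of two sequences of labels whose best approximations are unique and at distance at least $C$ from each other.*
2. *If $\dim M=N-1$, then $|P(y)|=2$ for all $y\in M$ outside a set of dimension at most $N-2$. If $\Psi$ is also continuous, then (1) has spurious valleys for a nonempty open cone of labels.*

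**Proof.** Since $S$ is a cone, $M_C=CM_1$. Moreover, $M=\bigcup_{l\in\mathbb N}M_{1/l}$. All these sets therefore have the same Hausdorff dimension. The sequences are provided by (3).

Partition $M$ into cells $\Gamma$ on which $\operatorname{dist}(\cdot,S)^2$ is $C^1$. For $y\in\Gamma$ and $z\in P(y)$, the function $\|\cdot-z\|^2-\operatorname{dist}(\cdot,S)^2$ attains its minimum over $\Gamma$ at $y$. Differentiating shows that $z-z'\perp T_y\Gamma$ for all $z,z'\in P(y)$. Hence $\dim\Gamma\le N-1$. In the case of equality, $P(y)$ lies on a line and on a sphere, so it has two elements. Now apply (V). ∎

## 4 Toy Problems Illustrating the Basic Ideas

If $S$ is the union of the coordinate axes, then $M$ is a hypersurface. The following expressive semialgebraic cones have smaller unstable sets. Each is the image of a scheme, with $D=S$ and $\Psi$ the inclusion.

**(a) A cone with interior points.** For $S=\{(s,u)\in\mathbb R\times\mathbb R^{N-1}:s\le\|u\|\}$, the set $M$ is a single ray. Christof mentions this cone for $N=3$. It shows that his hypotheses alone give no more than $\dim M\ge1$.

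**(b) Products of spheres.** Let $S=\{(u,v)\in\mathbb R^{i+1}\times\mathbb R^{i+1}:\|u\|=\|v\|\}$ with $i\ge1$. Then $M$ consists of the nonzero points with $u=0$ or $v=0$. Thus $\rho=2i+1=N-1$ and $\dim M=N-1-i$.

**(c) Veronese cones.** Let $Y$ be the space of traceless real symmetric $p\times p$ matrices with the Frobenius norm, $p\ge3$, and let
$$
S=\{uu^*-\|u\|^2I/p:\ u\in\mathbb R^p\}.
$$
The best approximations of $y\neq0$ correspond to the lines in its top eigenspace. A multiple top eigenvalue is a condition of codimension two, so
$$
\rho=p,\qquad N-\rho=\tfrac12p(p-1)-1,\qquad\dim M=N-2.
$$
The complex Hermitian analogue has $\rho=2p-1$, $N-\rho=p^2-2p$, and $\dim M=N-3$.

In (b) and (c), a ball that touches $S$ can be inflated until its radius equals a radius of curvature. At that moment, it meets $S$ in a continuum. We will show that a small unstable set always forces this agreement of radii, with a correspondingly multiple principal curvature. A cone of high codimension has too many normal directions for this to be possible.

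## 5 Analysis and Proofs in the Abstract Setting

### 5.1 Cut Points and Curvature

We start with a classical fixed point argument from the theory of Chebyshev sets.

**Lemma 2 (Extension of Normal Segments).** *Let $E$ be nonempty and closed, and let $y\notin E$. Suppose that the closed ball $B_\delta(y)$ does not meet $M(E)$. Write $P_E(y)=\{z\}$ and $v=(y-z)/\|y-z\|$. Then $z\in P_E(y+\delta v)$.*

**Proof.** On $B_\delta(y)$, the map $P_E$ is single-valued and hence continuous. By Brouwer's theorem,
$$
x\mapsto y+\delta\,\frac{y-P_E(x)}{\|y-P_E(x)\|}
$$
has a fixed point $x\in B_\delta(y)$. The point $y$ lies strictly between $x$ and $P_E(x)$. By (3), we get $P_E(x)=z$, and so $x=y+\delta v$. ∎

For the rest of this subsection, $S$ is any closed definable expressive cone in a Euclidean space $Y$ of dimension $N$. For $z\in S$ and a unit vector $v$, put
$$
\tau(z,v):=\sup\{t\ge0:z\in P(z+tv)\}.
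$$
The first assertion of the next lemma is a form of Christof's Proposition 13.

**Lemma 3 (Cut Points).** *There is a $K>0$ such that $\tau(z,v)\le K\|z\|$ for all $z,v$. If $\tau(z,v)>0$, then the cut point $y^*(z,v):=z+\tau(z,v)v$ lies in $\operatorname{cl}M$ and has $z$ as a best approximation.*

**Proof.** By II) and compactness of the unit sphere, there is a $\vartheta\in(0,1)$ with $\operatorname{dist}(y,S)\le\vartheta\|y\|$ for all $y$. If $z\in P(z+tv)$, then $t\le\vartheta(\|z\|+t)$. So $K=\vartheta/(1-\vartheta)$ works.

Continuity gives $z\in P(y^*)$, and therefore $y^*\notin S$ if $\tau>0$. If a ball around $y^*$ missed $M$, Lemma 2 would contradict the definition of $\tau$. ∎

A *sheet* is a nonempty definable $C^2$-submanifold of dimension $\rho=\dim S$ that is relatively open in $S$. Every definable subset of $S$ of dimension $\rho$ contains a sheet. Indeed, take a cell $\Gamma$ of dimension $\rho$ in it and remove $\Gamma\cap\operatorname{cl}(S\setminus\Gamma)$, which has smaller dimension by (F1).

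Let $\Sigma$ be a sheet, $z\in\Sigma$, and $r\perp T_z\Sigma$. The shape operator $A_{z,r}$ is the symmetric operator on $T_z\Sigma$ with
$$
\big(A_{z,r}\gamma'(0),\gamma'(0)\big)=\big(r,\gamma''(0)\big)
$$
for all $C^2$-curves $\gamma$ in $\Sigma$ with $\gamma(0)=z$. It is linear in $r$. The restriction of $\frac12\|\cdot-(z+r)\|^2$ to $\Sigma$ has a critical point at $z$ with Hessian $I-A_{z,r}$.

Since $S$ is a $C^2$-manifold near $z$, the quotient $(r,z'-z)/\|z'-z\|^2$ is bounded over $z'\in S\setminus\{z\}$. Hence $\tau(z,v)>0$ for every unit normal $v$. If $\rho<N$, Lemma 3 then shows that $z\ne0$.

**Lemma 4 (Small Unstable Sets Force Multiple Curvatures).** *Suppose that $\rho<N$ and $\dim M=N-1-i$ with $i\ge1$. Then, at every point $z$ of every sheet and for every normal $r\ne0$, the largest eigenvalue of $A_{z,r}$ is positive and has multiplicity at least $i$.*

**Proof.** The unit normal bundle $\mathcal N$ of a sheet $\Sigma$ is a definable $C^1$-manifold of dimension $N-1$. Consider its definable subset
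$$
\mathcal O:=\big\{(z,v)\in\mathcal N:\ \dim\ker\big(I-\tau(z,v)A_{z,v}\big)<i\big\}.
$$
We claim that the fibers of $y^*\colon\mathcal O\to\operatorname{cl}M$ have dimension at most $i-1$. On the fiber over $y$, the vector $v$ is determined by $z$. The fiber can thus be identified with a subset of $P(y)\cap\Sigma$. The gradient of $\frac12\|\cdot-y\|^2|_\Sigma$ vanishes along every cell of this subset. The tangent spaces of the cell therefore lie in the kernel of the Hessian $I-\tau A_{z,v}$, which proves the claim.

By (F2), we obtain $\dim\mathcal O\le(N-1-i)+(i-1)=N-2$. So $\mathcal N\setminus\mathcal O$ is dense in $\mathcal N$. The operator $I-\tau A_{z,v}$ is positive semidefinite because $z\in P(y^*)$. On $\mathcal N\setminus\mathcal O$, the decreasingly ordered eigenvalues of $A_{z,v}$ thus satisfy
$$
\lambda_1=\dots=\lambda_i=\frac1{\tau(z,v)}\ge\frac1{K\|z\|}.
$$
By continuity, $\lambda_1=\dots=\lambda_i\ge1/(K\|z\|)$ holds on all of $\mathcal N$. ∎

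Next, we bound the dimension of a space of operators with this property.

**Lemma 5 (Spaces of Forms with Large Kernels).** *Let $i\ge1$. Let $\mathcal A$ be a vector space of symmetric bilinear forms on a real space of dimension $a$. Suppose that $\mathcal A$ contains a positive definite form, and that every singular positive semidefinite form in $\mathcal A$ has a kernel of dimension at least $i$. Then*
$$
\dim\mathcal A\le f(a):=\frac{a(a+2-i)}{2i}.
$$

**Proof.** We use induction on $a$, the case $a=0$ being trivial. Take a positive definite element of $\mathcal A$ as the inner product, so that $\mathcal A$ consists of symmetric operators and contains $I$. Choose a singular positive semidefinite $B\in\mathcal A$, possibly zero, whose kernel $E$ has minimal dimension $e$. Then $e\ge i$. We write operators in blocks with respect to $E\oplus E^\perp$.

Let $X\in\mathcal A$ and let $\lambda(t)$ be the smallest eigenvalue of $B+tX$, so that $\lambda(t)\to0$ as $t\to0$. By minimality, the kernel of $B+tX-\lambda(t)I$ has dimension at least $e$. For small $t$, the lower right block $R_t$ of this operator is positive definite and close to $B_{22}$. Its Schur complement, an $e\times e$ matrix, must therefore vanish:
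$$
tX_{11}-\lambda(t)I=t^2X_{21}^TR_t^{-1}X_{21}.
$$
Dividing by $t$ and letting $t\to0$ shows that $X_{11}$ is a multiple of the identity. The same then holds for $X_{21}^TR_t^{-1}X_{21}$, so $X_{21}$ is either zero or injective.

Fix $0\ne x\in E$. We have shown that the map $X\mapsto Xx$ takes values in $\mathbb Rx\oplus E^\perp$ and that its kernel is $\mathcal A':=\{X\in\mathcal A:X|_E=0\}$. Hence
$$
\dim\mathcal A\le1+a-e+\dim\mathcal A'.
$$

We check that $\mathcal A'$, viewed as a space of forms on $E^\perp$, satisfies the hypotheses. It contains the positive definite form $B_{22}$. Let $X\in\mathcal A'$ be positive semidefinite with $\dim\ker X_{22}=k\ge1$. For small $t>0$, the operator $X-tB$ has exactly $k$ negative eigenvalues. Its smallest eigenvalue $\mu$ therefore has multiplicity at most $k$. Applying the hypothesis to $X-tB-\mu I$ gives $k\ge i$.

By induction, $\dim\mathcal A'\le f(a-e)$. Finally, $e\ge i$ implies
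$$
f(a)-f(a-e)=\frac e{2i}\,(2a-e+2-i)\ge a-e+1.\qquad∎
$$

**Proposition 6 (A First Dimension Bound).** *If $\rho<N$, then $\dim M\ge N-1-\kappa(\rho,N-\rho)$.*

**Proof.** Fix a point $z$ of a sheet $\Sigma$. Lemma 3 shows that $M\neq\emptyset$. Put $c:=N-\rho$ and $i:=N-1-\dim M$. We may assume $i\ge1$.

Since $S$ is a cone, we have $z\in T_z\Sigma$, and the tangent space is locally constant along the ray through $z$. Hence $A_{z,r}z=0$. We restrict all shape operators to $T_z\Sigma\cap z^\perp$, which has dimension $\rho-1$.

For $r\neq0$, apply Lemma 4 to $r$ and $-r$. The largest eigenvalue of $A_{z,r}$ is positive, the smallest is negative, and both have multiplicity at least $i$. Thus $2i\le\rho-1$.

It also follows that $(s,r)\mapsto sI-A_{z,r}$ is injective. Its image has dimension $c+1$ and satisfies the hypotheses of Lemma 5. Therefore
$$
2i(c+1)\le(\rho-1)(\rho+1-i),\qquad\text{that is,}\qquad i\le\frac{\rho^2-1}{2c+\rho+1}.\qquad∎
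$$

### 5.2 Blow-Up and the Dimension of the Unstable Set

Proposition 6 gives a hypersurface only if $N\ge\rho(\rho+1)/2$. To do better, we pass to tangent cones. We include a proof of the following known fact (see Section 2.4).

**Lemma 7 (Medial Axes under Blow-Up).** *If $E$ is closed and definable and $z\in E$, then $\dim M(\mathcal C_z(E))\le\dim M(E)$.*

**Proof.** Put $\mathcal C:=\mathcal C_z(E)$ and $E_t:=(E-z)/t$, and let $y\in M(\mathcal C)$. Suppose that some ball $B_\delta(y)$ misses $M(E_t)$ along a sequence $t\downarrow0$. Since $y\notin E_t$ for small $t$, Lemma 2 gives unit vectors $v_t$ with
$$
\operatorname{dist}(y+\delta v_t,E_t)=\operatorname{dist}(y,E_t)+\delta.
$$
A limit point $v$ of the $v_t$ satisfies $\operatorname{dist}(y+\delta v,\mathcal C)=\operatorname{dist}(y,\mathcal C)+\delta$. The equality case of the triangle inequality now shows that every element of $P_{\mathcal C}(y)$ equals $y-\operatorname{dist}(y,\mathcal C)v$. This contradicts $y\in M(\mathcal C)$.

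Hence $\operatorname{dist}(y,M(E_t))\to0$. Since $M(E_t)=(M(E)-z)/t$, this means $y\in\mathcal C_z(M(E))$. The claim follows from (4). ∎

**Lemma 8 (Splitting of Tangent Cones).** *Let $E$ be closed and definable and let $\Gamma\subset E$ be a cell. Then there is a $z\in\Gamma$ with $\mathcal C_z(E)+T_z\Gamma=\mathcal C_z(E)$.*

**Proof.** Let $g_t(z)$ be the function $v\mapsto\operatorname{dist}(z+tv,E)/t$ on the closed unit ball. In the supremum norm, $g_t(z)$ depends continuously on $z$ for fixed $t>0$. It converges to a limit $g_0(z)$ as $t\downarrow0$. For each $l\in\mathbb N$, the relatively closed sets
$$
\Gamma_{l,j}:=\big\{z\in\Gamma:\|g_t(z)-g_s(z)\|_\infty\le1/l\ \text{ for all }0<s,t\le1/j\big\},\qquad j\in\mathbb N,
$$
cover $\Gamma$. By Baire's theorem, the union of their relative interiors is open and dense. A second application gives a $z\in\Gamma$ that lies in this union for every $l$. Comparing with $g_{1/j}$ shows that $g_t(z_t)\to g_0(z)$ whenever $t\downarrow0$ and $\Gamma\ni z_t\to z$.

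Given $u\in T_z\Gamma$, choose $z_t=z+tu+o(t)$ in $\Gamma$. For $v\in\mathcal C_z(E)$ with $\|v\|\le1$, we get
$$
\operatorname{dist}\big(z+t(u+v),E\big)/t\le g_t(z_t)(v)+o(1)\to0.
$$
Thus $u+v\in\mathcal C_z(E)$. Scaling removes the restriction on $\|v\|$. ∎

We can now prove the main abstract result.

**Theorem 9 (Dimension of the Set of Unstable Labels).** *Let I) and II) hold, and let $S$ be definable with $\rho=\dim S<N$. Let $q\ge1$ be an integer. Suppose that $\mathcal C_z(S)$ is expressive for all $z$ in a nonempty definable set $Z\subset S$ with $\dim Z\ge\rho-q$. (This is always true for $Z=\{0\}$ and $q=\rho$.) Then, for every $C>0$,*
$$
\dim M_C=\dim M\ge N-1-\kappa(q,N-\rho). \tag{5}
$$
*In particular, if $N-\rho\ge q(q-1)/2$, then $\dim M=N-1$ and Lemma 1(2) applies.*

**Proof.** Apply Lemma 8 to a cell of maximal dimension in $Z$. We obtain a point $z\in Z$ and a subspace $T$ with $\dim T\ge\rho-q$ such that
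$$
\mathcal C_z(S)=T\oplus S',\qquad S':=\mathcal C_z(S)\cap T^\perp.
$$
The set $S'$ is a closed definable cone that is expressive in $T^\perp$. By (4), its dimension $q'$ and its codimension $c'$ in $T^\perp$ satisfy $q'\le q$ and $c'\ge N-\rho\ge1$. Expressiveness gives $q'\ge1$.

Since the sum is orthogonal, $M(\mathcal C_z(S))=T\oplus M(S')$, where $M(S')$ is formed in $T^\perp$. Lemma 7 and Proposition 6, applied to $S'$, yield
$$
\dim M\ge\dim T+\dim M(S')\ge N-1-\kappa(q',c')\ge N-1-\kappa(q,N-\rho).
$$
The remaining assertions follow from Lemma 1. ∎

**Remark 10.**

- Equality holds in (5), with $q=\rho$, in example (b) and in both versions of example (c). These attain the first and the second term of (2), respectively. Products with Euclidean spaces give equality for arbitrary $\rho\ge q$.
- The real Veronese cones show that the threshold $q(q-1)/2$ cannot be lowered for any $q\ge3$.
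- The condition $\rho<N$ means that almost every label is unrealizable. It always implies $\dim M\ge N/2$, by (5) with $q=\rho$.
- Some tameness is needed for this last conclusion. For $N\ge3$, use Vitali's theorem to cover almost all of the unit sphere by small disjoint open caps. The cone over the complement is closed, expressive, and a null set. Its unstable set consists only of the countably many rays through the centers of the caps.

### 5.3 Generic Sample Weights

For scalar outputs, the behavior in Section 4 depends on a special choice of the norm. Let $d_y=1$, so that $N=n$. For $\omega\in(0,\infty)^n$, denote by $P^\omega$ and $M^\omega$ the objects associated with the loss $\sum_k\omega_k(z_k-y_k)^2$. The next result allows $S$ to have interior points.

**Theorem 11 (Hypersurfaces for Almost All Weights).** *Let $d_y=1$, let I) and II) hold, and let $S\ne Y$ be definable. Then $\dim M^\omega=n-1$ for all $\omega$ outside a definable set of dimension less than $n$. For these weights, the conclusions of Lemma 1 hold for the weighted problem.*

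**Proof.** *Step 1.* Fix $\omega$ and use the associated inner product. The set $Y\setminus(S\cup M^\omega)$ has dimension $n$. Write each of its points as $z+tv$, where $z$ is its best approximation, $v$ is a unit vector, and $t>0$. Map this point to the pair $(z,y^*(z,v))$. The fibers of this map lie in line segments, so its image has dimension at least $n-1$.

By Lemma 3, the image consists of pairs $(z,y)$ with $y\in\operatorname{cl}M^\omega$ and $z\in P^\omega(y)$. Hence (F2) gives an $i\in\{0,\dots,n-1\}$ with
$$
\dim\{y\in\operatorname{cl}M^\omega:\dim P^\omega(y)=i\}\ge n-1-i.
$$
If $\dim M^\omega<n-1$, then necessarily $i\ge1$.

*Step 2.* Suppose that the definable set of weights with $\dim M^\omega<n-1$ has dimension $n$. By Step 1 and (F2), there is an $i\ge1$ such that
$$
G:=\{(\omega,y):\dim P^\omega(y)=i\}
$$
has dimension at least $2n-1-i$. We pass to the coordinates $(\omega,\eta)$ with $\eta_k=\omega_ky_k$. Then $P^\omega(y)$ is the set of minimizers in
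$$
\Phi(\omega,\eta):=\min_{z\in S}\ (\omega,\eta)\cdot\Lambda(z),\qquad\Lambda(z):=(z_1^2,\dots,z_n^2,-2z_1,\dots,-2z_n).
$$
Choose a cell $\Gamma\subset G$ of dimension at least $2n-1-i$ on which $\Phi$ is $C^1$. Fix a point of $\Gamma$, and let $Q$ be its set of minimizers, so that $\dim Q=i$. As in Lemma 1, the differences $\Lambda(z)-\Lambda(z')$ with $z,z'\in Q$ are normal to $\Gamma$. The affine hull $\widehat H$ of $\Lambda(Q)$ thus has dimension at most $i+1$.

Let $H$ be the affine hull of $Q$. The set $Q$ lies in a level set of a strictly convex quadratic function on $H$. Since $\dim Q=i\ge1$, this forces $\dim H\ge i+1$. The map $(s,u)\mapsto-u/2$ sends $\widehat H$ onto $H$, and is therefore a bijection between them. Consequently, each function $z_k^2$ agrees on $Q$ with an affine function of $z$.

By induction on the degree, every polynomial now agrees on $Q$ with one that has degree at most one in each variable. The polynomial functions on $Q$ thus form a space of dimension at most $2^n$. Polynomials interpolate arbitrary values on finite sets, so $Q$ is finite. This contradicts $i\ge1$.

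For the last assertion, apply Lemma 1 to the scheme $(\sqrt{\omega_k}\,\Psi(\alpha)_k)_k$. ∎

## 6 Application to Neural Networks

Only the last hidden layer has to be fully connected.

**Setting 12 (Networks).** Let $F_1,\dots,F_n\colon\mathbb R^{m_0}\to\mathbb R^e$ be continuous definable feature maps, with $m_0\ge0$. Call $\theta$ *separating* if $F_1(\theta),\dots,F_n(\theta)$ are pairwise distinct, and assume that such a $\theta$ exists. Let $\sigma\colon\mathbb R\to\mathbb R$ be continuous, definable, and not a polynomial. We consider
$$
\Psi(\alpha)_k=b_0+\sum_{j=1}^w a_j\,\sigma\big(u_j^TF_k(\theta)+b_j\big).
$$
The vector $\alpha\in D=\mathbb R^m$ collects $\theta$, the vectors $u_j\in\mathbb R^e$ and $a_j,b_0\in\mathbb R^{d_y}$, and the numbers $b_1,\dots,b_w$.

This covers every fully connected network with continuous definable nonpolynomial activations and pairwise distinct inputs. Indeed, each activation is strictly monotone on some interval by (F3). To obtain a separating $\theta$, let one neuron in each lower layer map the $n$ incoming points injectively into such an interval.

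We use the universal approximation theorem in the following form (Pinkus, 1999, Theorem 3.1). If $\sigma$ is continuous and not a polynomial, then the functions $x\mapsto\sigma(u^Tx+b)$ span a subspace of $C(\mathbb R^e)$ that is dense for locally uniform convergence. For separating $\theta$, the set of single-neuron outputs
$$
R(\theta):=\big\{\big(a\,\sigma(u^TF_k(\theta)+b)\big)_{k=1}^n:\ a\in\mathbb R^{d_y},\ u\in\mathbb R^e,\ b\in\mathbb R\big\}
$$
therefore spans $Y$. It is also invariant under multiplication by real numbers. So every closed cone containing $R(\theta)$ is expressive. In particular, II) holds. Condition I) follows by scaling $b_0$ and the $a_j$, and $S$ is definable.

**Theorem 13 (Unstable Labels of Neural Networks).** *In Setting 12, suppose that $\rho=\dim S<N$. Then (5) holds with*
$$
q=\max\left\{1,\left\lfloor\frac{\rho-d_y}{w}\right\rfloor\right\}.
$$

**Proof.** Let $\Psi_j(\alpha)\in Y$ be the contribution of the $j$th neuron. By (F1), all $\Psi_j$ are $C^1$ on an open dense definable set $U\subset\mathbb R^m$. Continuity gives $S=\operatorname{cl}\Psi(U)$. By (F1) and (F2), the set
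$$
W:=\{\alpha\in U:\operatorname{rank}\Psi'(\alpha)=\rho\}
$$
is nonempty and open. We distinguish two cases.

*Case 1: No element of $W$ has a separating $\theta$.* The finitely many closed sets $\{F_k=F_l\}$, $k\ne l$, cover $W$. One of them therefore contains an open ball $W'\subset W$. The set $\Psi(W')$ has dimension $\rho$ and lies in the proper subspace $V=\{z\in Y:z_k=z_l\}$. It contains a sheet, on which $A_{z,r}=0$ for all $r\in V^\perp$. Since $M\neq\emptyset$ by Lemma 3, Lemma 4 forces $\dim M=N-1$.

*Case 2: Some $\bar\alpha\in W$ has a separating $\theta$.* Choose an open ball $W'\subset W$ around $\bar\alpha$ on which $\theta$ stays separating. We show that one neuron can be switched off at a cost of at most $q$ dimensions.

For $t\in\mathbb R^w$, let $\Psi^t(\alpha)\in S$ be the output obtained by replacing each $a_j$ with $t_ja_j$. Let $Y_0\subset Y$ be the $d_y$-dimensional space of constant label vectors. Let $\pi$ be the orthogonal projection onto $Y_0^\perp$, and put $J_j:=\pi\Psi_j'(\bar\alpha)$. The derivatives with respect to $b_0$ span $Y_0$, so
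$$
\operatorname{rank}(\Psi^t)'(\bar\alpha)=d_y+\operatorname{rank}\sum_{j=1}^wt_jJ_j. \tag{6}
$$
Put $s:=\rho-d_y$. We claim that there are $j$ and $t$ with $t_j=0$ and
$$
\operatorname{rank}\sum_{l=1}^wt_lJ_l\ge s-\lfloor s/w\rfloor. \tag{7}
$$
This is trivial for $s=0$. Otherwise, choose an $s\times s$ submatrix $J(t)$ of $\sum_lt_lJ_l$ that is invertible at $t=(1,\dots,1)$. Then $\det J(t)$ is a nonzero polynomial of degree $s$.

Let $k_j$ be the minimal corank of $J(t)$ on the hyperplane $\{t_j=0\}$. A polynomial of the form $\lambda\mapsto\det(A+\lambda B)$ vanishes at zero to an order at least the corank of $A$. Hence $t_j^{k_j}$ divides $\det J(t)$ for every $j$. It follows that $k_1+\dots+k_w\le s$, which proves (7).

Fix such $j$ and $t$, and put $Z:=\Psi^t(W')$. By (6), (7), and (F2), we have $\dim Z\ge\rho-q$. At a point $z=\Psi^t(\alpha)$ with $\alpha\in W'$, the $j$th neuron is unused, and so $z+R(\theta)\subset S$. Thus $R(\theta)\subset\mathcal C_z(S)$, and $\mathcal C_z(S)$ is expressive. Theorem 9 now gives (5). ∎

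The hypotheses of the resulting corollary can be checked by counting parameters.

**Corollary 14 (Hypersurfaces of Jumps and Spurious Valleys).** *In Setting 12, put $q:=\lfloor(m-d_y)/w\rfloor$.*

1. *If $N>m$, then $\dim M\ge N-1-\kappa(q,N-m)\ge N-(q+1)/2$.*
2. *If $N\ge m+q(q-1)/2$, then $\dim M_C=N-1$ for every $C>0$. Outside a set of dimension at most $N-2$, every label in $M$ has exactly two best approximations. Moreover, (1) has spurious valleys for a nonempty open cone of labels.*
3. *For a network with one hidden layer and input dimension $d_x$, we have $q=d_x+d_y+1$.*
4. *Consider a fully connected network with $L$ hidden layers in which no layer, including input and output, is wider than $w$. Then $q+1\le(L+1)(w+1)$. If $N\ge2m$, then $\dim M\ge N-L-1$. If $N\ge(L+2)m$, then part 2 applies.*

**Proof.** We have $\rho\le m$ and $q\ge2$. Parts 1 and 2 thus follow from Theorem 13, the monotonicity of $\kappa$, and Lemma 1. Part 3 follows from $m=w(d_x+d_y+1)+d_y$.

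In part 4, we have $m-d_y\le Lw(w+1)+w^2$, which gives the bound on $q$. Together with $q\le m/w$, it yields $q^2\le2(L+1)m$. If $N\ge2m$, then $\kappa(q,N-m)<q^2/(2m)\le L+1$. If $N\ge(L+2)m$, then $N-m\ge q^2/2$. ∎

**Remark 15 (The Quadratic Term Is Necessary).** Take one hidden layer with $w<d:=d_x=d_y$, any admissible activation, and $n=d+1$ affinely independent inputs. The preactivations of a neuron can be prescribed freely, and the range of $\sigma$ contains an interval. Hence, up to an isometry,
$$
S=Y_0\oplus\{X\in\mathbb R^{d\times d}:\operatorname{rank}X\le w\}.
$$
By the Eckart–Young theorem, a label is unstable exactly when the $w$th and $(w+1)$th singular values of its second component are equal and positive. This is a condition of codimension two, so $\dim M=N-2$. Here,
$$
q=2d+1,\qquad N-m=d^2-w(2d+1)=\big(\tfrac14-o(1)\big)q^2
$$
for fixed $w$ and $d\to\infty$. The factor $\frac12$ in Corollary 14(2) thus cannot be replaced by a number below $\frac14$. The same description holds for all sample weights, so Theorem 11 does not extend to vector outputs.

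## 7 Concluding Remarks

Christof's theorem uses condition II) at the origin and obtains a ray of unstable labels. In a network, the same condition holds wherever a neuron of the last hidden layer is unused and the features separate the samples. Exploiting it there turns the ray into a hypersurface and yields spurious valleys without a further geometric hypothesis.

Our results assume definability, and they concern the size of the unstable set. They do not sharpen Christof's estimate for the norm of one label with a prescribed jump. For scalar outputs and equal weights, it remains open whether $S\ne Y$ alone implies $\dim M=N-1$ for the standard activations. By Theorem 11, any counterexample disappears under an arbitrarily small reweighting of the samples.
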